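# Step Sizes Alone Attain the Optimal Local Exponent under Local α-PŁ, but Monotone Ones Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a connected set of minimizers satisfying a local $\alpha$-Polyak–Łojasiewicz ($\alpha$-PŁ) inequality, variance reduction reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2/\alpha})$ oracle calls, given a batch-smooth oracle. The known guarantee for stochastic gradient descent (SGD) is $O(\varepsilon^{-(4-\alpha)/\alpha})$. We show that for tame objectives, which include all real-analytic ones, the step sizes alone close this gap. An explicit schedule, depending only on $\varepsilon$, $\alpha$ and the dimension, makes the last iterate of plain single-sample SGD $\varepsilon$-optimal after $\varepsilon^{-2/\alpha-o(1)}$ steps, under arbitrary sub-Gaussian noise. The schedule repeatedly lowers and raises the step size, and raising it is necessary. For $\alpha=2m/(2m-1)$ with $m\ge3$, we give a piecewise polynomial in five variables on which every non-increasing schedule is slower by a power of $1/\varepsilon$.

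## 1 Introduction

Training losses often have connected sets of degenerate minimizers. The local $\alpha$-PŁ inequality $F(x)-l\le\tau\|\nabla F(x)\|^\alpha$ describes the landscape near such a set $\mathcal M$, on which $F=l$. Masiha et al. [1] identified $\varepsilon^{-2/\alpha}$ as the optimal stochastic oracle complexity under this condition. Their algorithm uses variance reduction and growing batches. It also needs a *batch-smooth* oracle, which evaluates one sample at several points and is mean-square Lipschitz. For SGD the known bound is only $O(\varepsilon^{-(4-\alpha)/\alpha})$ [3–5]. This raises the question:

> *Can plain SGD attain the exponent $2/\alpha$ on the losses that motivate the local $\alpha$-PŁ condition, and with which step sizes?*

**Setting.** We study
$$x_{i+1}=x_i-\eta_i(\nabla F(x_i)+\xi_i),\qquad 0\le i<n,\tag{1}$$
started near $\mathcal M$. The step sizes are fixed in advance, each step uses one sample, and the output is $x_n$.

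**Motivation for tame objectives.** The usual reason to expect an $\alpha$-PŁ inequality is that the loss is analytic or semialgebraic. Complexity analyses then keep the inequality and discard the rest of this structure. Without further structure or a stronger oracle, no method beats $\varepsilon^{-(4-\alpha)/\alpha}$ [2]. However, the hard instances of [2] change with $\varepsilon$ and have growing dimension. They leave open what happens on a fixed tame loss.

**Contributions.**

*(i) Lower bound.* For $\alpha=2m/(2m-1)$ with $m\ge3$, the exponents of the depth-$m$ product loss in [1], non-increasing schedules cannot attain the exponent $2/\alpha$. This holds for a fixed objective and bounded noise (Theorem 3.1).

*(ii) Upper bound.* For every $\alpha\in[1,2]$, one non-monotone schedule attains $\varepsilon^{-2/\alpha-o(1)}$ on every tame objective of a given dimension (Theorem 3.2). The set $\mathcal M$ may be singular, and the noise may depend discontinuously on the iterate.

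The table compares the exponents of $1/\varepsilon$.

| | Known SGD upper bound | Non-increasing steps, lower bound | Our schedule |
|---|---|---|---|
| $\alpha=6/5$ | $7/3$ | $16/9$ | $5/3+o(1)$ |
| $\alpha=10/9$ | $13/5$ | arbitrarily close to $2$ | $9/5+o(1)$ |

Both results concern one obstruction. Noise can pin SGD to a thin set along which the loss decreases very slowly. Small steps release the iterate, but fast progress afterwards requires large steps again.

**Organization.** Section 2 gives the assumptions and Section 3 the results. Appendix A discusses related work. Appendices B–E contain the full proofs.

## 2 Preliminaries

Let $F:\mathbb R^d\to\mathbb R$ have a locally Lipschitz gradient. Let $\mathcal M$ be a compact connected set of local minimizers on which $F=l$.

**Assumption 1 (Local $\alpha$-PŁ).** There are $\alpha\in[1,2]$ and $\tau,R>0$ such that, with $\mathcal U=\{x:\operatorname{dist}(x,\mathcal M)\le R\}$,
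$$0<F(x)-l\le\tau\|\nabla F(x)\|^\alpha\qquad\text{for all }x\in\mathcal U\setminus\mathcal M .$$

**Assumption 2 (Tameness).** The restriction of $F$ to each closed ball is definable in a polynomially bounded o-minimal structure [6].

Real-analytic functions and semialgebraic functions satisfy Assumption 2. Examples include matrix factorization losses, and squared or cross-entropy losses of networks with analytic activations.

## 3 Lower and upper bounds for SGD under local PŁ

### 3.1 Problem setting

**Oracle.** We call the noise *$\sigma$-sub-Gaussian* if
$$\mathbb E\big[e^{\langle v,\xi_i\rangle}\mid \xi_0,\dots,\xi_{i-1}\big]\le e^{\sigma^2\|v\|^2/2}\qquad\text{for all }v\text{ and }i .$$
This covers Gaussian noise and every unbiased oracle $\mathbf g(x,Z)$ whose error is bounded by $\sigma$.

**Schedules.** A *schedule* is a finite deterministic sequence of positive step sizes. Its *length* is the number of steps and its *duration* is their sum. We write $\mathsf A\mathsf B$ for $\mathsf A$ followed by $\mathsf B$, and $\mathsf A^j$ for $j$ repetitions of $\mathsf A$.

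### 3.2 Complexity lower bound

Fix integers $m\ge3$ and $r\ge2$. For $x=(w,z,\theta,y)\in\mathbb R\times\mathbb R\times\mathbb R\times\mathbb R^2$, let
$$F(x)=w^{2m}+\big(1+(1-z)^2\big)\|y\|^4+\|y\|^2(z^r-w)^2+\theta^2/4+(z^2-1)_+^{2m}.\tag{2}$$
The last term only serves to make the minimizer set $\mathcal M=\{w=\theta=0,\ y=0,\ |z|\le1\}$ compact.

**Theorem 3.1.** *The function (2) satisfies Assumptions 1 and 2 with $\alpha=2m/(2m-1)$ and $l=0$. There is $c>0$ such that, for all small $\varepsilon$, some initial point $x_0(\varepsilon)$ has the following property. For every schedule $1\ge\eta_0\ge\dots\ge\eta_{n-1}>0$ with*
$$n\le c\,\varepsilon^{-\gamma},\qquad \gamma=\min\Big\{\frac{10}{3\alpha}-1,\ 2-\frac3{2mr}\Big\}>\frac2\alpha,$$
*there is an unbiased oracle $\mathbf g(x,Z)$, with error bounded by $1$, for which surely $F(x_i)>\varepsilon$ for all $i\le n$. Moreover, $x_0(\varepsilon)\to0\in\mathcal M$ as $\varepsilon\to0$.*

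*Sketch of proof.* Noise keeps $\|y\|$ away from zero, so the third term of (2) ties $w$ to $z^r$. Lowering $w$ then requires a long displacement of $z$. The tie breaks only when the step size falls below about $\varepsilon^{4/(3\alpha)}$. A non-increasing schedule must finish the descent with steps that small. See Appendix B. ∎

### 3.3 Complexity upper bound

**Algorithm 1 (Nested schedule).** Given $d$, $\alpha$ and a small $\varepsilon$, set
$$N=d+1,\qquad \beta=(N+1)(3N+8)+2,\qquad \Lambda=\lceil\log(1/\varepsilon)\rceil,$$
$$P=\big\lceil e^{\sqrt{\Lambda\log\Lambda}}\big\rceil,\qquad \mu=\lceil P\varepsilon^{-1/\alpha}\rceil,\qquad \mu_k=P^{6(N+1-k)}\mu .$$

1. Let $\Pi(E,M)$ consist of $P^{\beta+3}M^2$ steps of size $P^{-\beta-1}E$. Its duration is $P^2M^2E$.
2. Let $\mathsf A_{N+1}(E)$ be empty. For $k=N,\dots,0$ and $E\in(0,1]$, define
$$\mathsf B_k(E)=\begin{cases}\Pi(E,\mu),&E\le\varepsilon^3,\\[2pt] \big(\mathsf B_k(E/P)\ \mathsf A_{k+1}(E/P^6)^{5P^6}\big)^{\Lambda^2},&E>\varepsilon^3,\end{cases}$$
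$$\mathsf A_k(E)=\mathsf B_k(E)\ \Pi(E,P^4\mu_{k+1}).$$
3. Let $\lambda_j=(1-P^{-6})^j$. Run (1) with the schedules $\mathsf A_0(P^{-6}\lambda_j)$ for $j=0,1,\dots$, as long as $\lambda_j>\varepsilon$.

**Theorem 3.2.** *The schedule of Algorithm 1 has length*
$$n\le\varepsilon^{-2/\alpha}\exp\Big(C_d\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\Big),$$
*where $C_d$ depends only on $d$. Suppose Assumptions 1 and 2 hold, and let $\sigma>0$. There are $s,\varepsilon_0>0$ such that the following holds for every $\varepsilon\le\varepsilon_0$, every $x_0\in\mathcal U$ with $F(x_0)-l\le s$, and every $\sigma$-sub-Gaussian noise. With probability at least $1-\varepsilon$, all iterates lie in $\mathcal U$ and $F(x_n)-l\le\varepsilon$.*

*Sketch of proof.* A Lipschitz stratification gives finitely many manifolds that move with the level of $F$, and vector fields tangent to all of them (Appendix C). Testing (1) against these fields shows that SGD never climbs by much more than its step size (Appendix D). Hence the small steps of later cycles cannot undo earlier progress.

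We then argue by induction on the dimension $k$ of the manifolds (Appendix E). If the nearby manifolds of dimension $k$ are steep, the constant steps that end $\mathsf A_k$ descend along them. If they are nearly level, they obstruct only a few short intervals of values. The schedule $\mathsf B_k$ crosses these intervals by calling itself at a finer scale, and crosses the rest with $\mathsf A_{k+1}$. ∎

**Remark (Optimality of the exponent).** The exponent $2/\alpha$ equals the minimax exponent of [1]. For $\alpha>1$, no schedule improves it even on one fixed function. Take $F(x)=\|x\|^p$ on $\mathbb R^2$ with $p=\alpha/(\alpha-1)$, and unit noise orthogonal to $x$ with a random sign. Minimizing over the step size shows that $X_i=\|x_i\|^2$ satisfies
$$1/X_{i+1}\le1/X_i+p^2X_i^{p-2}.$$
A run from a fixed $x_0\ne0$ that stays in the unit disc therefore needs $\Omega(\varepsilon^{-2/\alpha})$ steps to reach $X_i\le\varepsilon^{2/p}$.

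**Limitations and future work.** Theorem 3.2 determines an exponent. Its subpolynomial factor is far too large for practical use, and $s$ and $\varepsilon_0$ depend on $F$ non-explicitly. The proof does not cover noise that only has finite variance. The oracle in Theorem 3.1 depends on the schedule, as is usual in a worst-case bound. We do not know whether the same separation holds for isotropic Gaussian noise.

## References

[1] S. Masiha, S. Salehkaleybar, N. He, N. Kiyavash, P. Thiran. Optimal local convergence rates of stochastic first-order methods under local α-PŁ. arXiv:2408.01839.

[2] S. Masiha, N. Kiyavash, P. Thiran. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278.

[3] X. Fontaine, V. De Bortoli, A. Durmus. Convergence rates and approximation results for SGD and its continuous-time counterpart. COLT, 2021.

[4] I. Fatkhullin, J. Etesami, N. He, N. Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. NeurIPS, 2022.

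[5] S. Weissmann, S. Klein, W. Azizian, L. Döring. Almost sure convergence of stochastic gradient methods under gradient domination. TMLR, 2025.

[6] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. Duke Math. J. 84, 1996.

[7] T. Mostowski. Lipschitz equisingularity. Dissertationes Math. 243, 1985.

[8] A. Parusiński. Lipschitz properties of semi-analytic sets. Ann. Inst. Fourier 38, 1988.

[9] A. Parusiński. Lipschitz stratification of subanalytic sets. Ann. Sci. ENS 27, 1994.

[10] N. Nguyen, G. Valette. Lipschitz stratifications in o-minimal structures. Ann. Sci. ENS 49, 2016.

[11] L. Lai, M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.

[12] E. Chzhen, S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.

[13] S. Kassing, T. Kruse. Optimal asymptotic rates for (stochastic) gradient descent under the local PL-condition: a geometric approach. arXiv:2605.14663.

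[14] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.

[15] L. Smith. Cyclical learning rates for training neural networks. WACV, 2017.

[16] I. Loshchilov, F. Hutter. SGDR: stochastic gradient descent with warm restarts. ICLR, 2017.

[17] N. Agarwal, S. Goel, C. Zhang. Acceleration via fractal learning rate schedules. ICML, 2021.

[18] J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. J. ACM, 2025.

[19] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

[20] Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis.* Springer, 2004.

[21] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. 67, 1936.

## Appendix A. Related work

**Complexity under PŁ conditions.** The exponent $(4-\alpha)/\alpha$ for SGD appears in [3–5]. The exponent $2/\alpha$ was obtained with variance reduction in [1, 4]. The local case $\alpha=2$ is studied in [13]. Higher-order smoothness can partly replace batch smoothness if the update is modified [14]. Theorem 3.2 keeps the update (1) and needs no higher derivatives.

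**Tame dynamics.** Lai and Song [11] use Lipschitz stratifications to prove convergence of bounded subgradient sequences with steps of order $1/i$. Chzhen and Schechtman [12] study rates on semialgebraic functions. The idea of analyzing a gradient method through these stratifications comes from that line of work. Lemma 1 below is a quantitative Sard lemma in the style of [20]. Lemma 2(c) is analogous to a derivative estimate in [9], and Lemma 4 uses Young's argument [21].

**Non-monotone step sizes.** Cyclical schedules are common in practice [15, 16], and recursive schedules accelerate deterministic convex optimization [17, 18]. In our setting the cycles overcome a noise-induced drift toward flat regions, of the kind analyzed in [19].

## Appendix B. Proof of Theorem 3.1

Constants in this appendix depend only on $m$ and $r$. Put
$$Y=\|y\|^2,\qquad u=z^r-w,\qquad \lambda=4\big(1+(1-z)^2\big)Y+2u^2,$$
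so that $\nabla_yF=\lambda y$.

**The assumptions.** The function $F$ is semialgebraic, $C^2$, and positive off $\mathcal M$. Each of $\|y\|^3$, $\|y\|^2|u|$ and $\|y\|u^2$ is at most $\|\nabla_yF\|$. Thus, near $\mathcal M$, the two terms of (2) involving $y$ are $O(\|\nabla F\|^{4/3})$. Their derivatives in $w$ and $z$ are $O(\|\nabla F\|)$. It follows that $|w|^{2m-1}$, $(z^2-1)_+^{2m-1}$ and $|\theta|$ are $O(\|\nabla F\|)$. Since $\alpha\le4/3$, Assumption 1 holds.

**The oracle.** At step $i$, the noise lies in the $y$-plane and is orthogonal to $y$. It has a uniform random sign and a deterministic length $\sigma_i\in[0,1]$. For $|z|<1$, the variables $(w,z,Y)$ then evolve deterministically:
$$\begin{aligned}w'&=w-\eta(2mw^{2m-1}-2Yu),\\ z'&=z-2\eta\big(rz^{r-1}Yu-(1-z)Y^2\big),\\ Y'&=(1-\eta\lambda)^2Y+\eta^2\sigma_i^2 .\end{aligned}$$
Take $\theta_0=\varepsilon$. The values $\theta_{i+1}=(1-\eta_i/2)\theta_i$ are deterministic and distinct. So $\sigma_i$ can be written as a function of $\theta$, and the noise comes from an oracle $\mathbf g(x,Z)$. We set the noise to zero for all other values of $\theta$, and when $y=0$.

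**The initial point.** Define $\rho$ by $(\rho/2)^{2m}=2\varepsilon$. Put $z_0=\rho^{1/r}$ and $g=\rho^{2m-1}$. Then $g^{1/3}=o(\rho)$ and $\rho=o(z_0)$. The bound on $n$ gives
$$n\le c'\min\{z_0^3(\rho g)^{-2},\ \rho g^{-7/3}\},\tag{3}$$
where $c'$ is as small as we wish.

For $w>0$, define $Y(w),u(w)>0$ by
$$Yu=mw^{2m-1},\qquad(1-z_0)Y^2=rz_0^{r-1}Yu .$$
The function $u(w)$ is continuous and increasing, tends to $0$ with $w$, and satisfies $u(\rho)=O(\rho^{m-1})$. Hence some $w_0=(1-o(1))\rho$ satisfies $w_0+u(w_0)=\rho$. Start from $w_0$, $z_0$ and $Y_0=Y(w_0)$.

At this state $w'=w$ and $z'=z$. Also $Y_0^2\asymp\rho g/z_0\gg g^{4/3}$, and the initial value $\lambda_0$ of $\lambda$ satisfies $\lambda_0\asymp Y_0$.

**Three phases.** Let $\eta^+=2\lambda_0Y_0\asymp\rho g/z_0$ and $\eta^-=C_1g^{4/3}<\eta^+$, where $C_1$ is a large constant. A non-increasing schedule passes through the following phases in order, some of which may be empty.

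1. While $\eta\ge\eta^+$, choose $\sigma_i$ so that $Y'=Y_0$. This needs $\sigma_i^2\le2\lambda_0Y_0/\eta\le1$. The variables $(w,z,Y)$ do not move.
2. While $\eta^-\le\eta<\eta^+$, choose the least $\sigma_i$ for which $Y'\ge g^{2/3}$.
3. Once $\eta<\eta^-$, take $\sigma_i=0$.

With $C_0=m2^{2m}+1$, we prove by induction that
$$Y\le Y_0,\qquad Y|u|\le C_0g,\qquad|z-z_0|\le z_0/(10r),\qquad\rho/2\le w\le2\rho .\tag{4}$$
Under (4) we have $\lambda=o(1)$, so $0<Y'\le Y$ in every phase. We also have
$$|w'-w|\le C\eta g,\qquad|z'-z|\le C\eta\rho g/z_0,\qquad|(z')^r-z^r|\le C\eta(\rho/z_0)^2g\le\eta g .$$
Therefore $|u'-(1-2\eta Y)u|\le C_0\eta g$, which preserves the second bound in (4).

The variable $z$ moves only when $\eta<\eta^+$. Its total motion is at most $Cn(\rho g/z_0)^2$, so (3) gives the third bound.

In phases 1 and 2 we have $|u|\le C_0g^{1/3}=o(\rho)$, so $w=z^r-u\in[0.8\rho,1.2\rho]$. In phase 3, $w$ moves by at most $Cn\eta^-g\le\rho/4$, by (3). This gives the fourth bound.

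It remains to check that $\sigma_i\le1$ in phase 2. If $\sigma_i>0$ there, then $g^{2/3}\le Y\le2g^{2/3}$ and $\lambda\le Cg^{2/3}$. Hence $\sigma_i^2\le2\lambda Y/\eta\le Cg^{4/3}/\eta^-\le1$ for large $C_1$.

Finally, (4) gives $F(x_i)\ge(\rho/2)^{2m}=2\varepsilon$ for all $i\le n$. ∎

## Appendix C. Geometry of the level sets

From now on $l=0$, and the *level* of $x$ is $F(x)$. Fix a closed ball $K\supset\mathcal U$ centered at $0$, and a bound $G\ge1$ for $\|\nabla F\|$ on $K$. Identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subset\mathbb R^N$. Constants $C$ may depend on $F$ and $\mathcal U$, but never on $\varepsilon$ or on the iterates. The distance to the empty set is $\infty$.

Besides basic o-minimality [6], we use one external result. Lipschitz stratifications exist by [10, Theorem 2.6], which extends [7, 9]. The statement below follows from their characterization by extension of vector fields [8].

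**Fact.** *Let $Z\subset\mathbb R^p$ be compact and definable. Fix finitely many definable subsets of $Z$, one of which is a point. There are closed definable sets $\emptyset=Z^{-1}\subset Z^0\subset\dots\subset Z^p=Z$ and a constant $C$ with these properties.*

- *Each $Z^j\setminus Z^{j-1}$ is empty or a $C^2$ manifold of dimension $j$. Each given subset is a union of connected components of these manifolds, called strata.*
- *Let $j\ge1$ and let $w$ be tangent to $Z^j\setminus Z^{j-1}$ at $q$. There is a vector field on $Z$, tangent to all strata, that equals $w$ at $q$ and has Lipschitz constant at most $C\|w\|/\operatorname{dist}(q,Z^{j-1})$.*
- *The flow of such a field preserves every $Z^j$.*

**Lemma 1.** *Let $Y$ range over a definable family of subsets of $\mathbb R^N\times\mathbb R$, with points written $(q,c)$, and let $\psi$ be a linear form. Suppose that the $q$-components of $Y$ lie in a ball of radius $r$, and that $|\psi(q',c')|\le\lambda\|q'\|$ along every $C^1$ curve in $Y$. Then $\psi(Y)$ is a union of at most $C$ intervals of length at most $2N\lambda r$. The constant $C$ depends only on the family.*

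*Proof.* By definable choice there is a section $s\mapsto(q(s),c(s))\in Y$ of $\psi$, definable in all the parameters. By the monotonicity theorem and uniform finiteness, $\psi(Y)$ splits into at most $C$ points and open intervals on which the section is $C^1$ with monotone coordinates. On each interval, $q$ has length at most $2Nr$ and $1\le\lambda\|q'\|$. ∎

**Lemma 2.** *There are a closed ball $Q\supset K$ in $\mathbb R^N$, a constant $c_1\in(0,1)$, and definable families of closed sets*
$$\emptyset=X_c^{-1}\subset X_c^0\subset\dots\subset X_c^N=Q\qquad(0<c<c_1),$$
*with $0\in X^0_c$, such that each $S^k=\{(q,c):q\in X_c^k\setminus X_c^{k-1}\}$ is empty or a manifold of dimension $k+1$. Call a Lipschitz map $v:Q\to\mathbb R^N$ an **$a$-field at level $c$** if $(v(q),a)$ is tangent to $S^k$ at $(q,c)$ whenever $(q,c)\in S^k$. Then:*

*(a) At each level $c$ there is a $1$-field with Lipschitz constant at most $C/c$. Every $a$-field vanishes at $0$.*

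*(b) If $(w,0)$ is tangent to $S^k$ at $(q,c)$, there is a $0$-field $e$ at level $c$ with $e(q)=w$ and $\operatorname{Lip}(e)\le C\|w\|/\operatorname{dist}(q,X_c^{k-1})$.*

*(c) For every $a$-field $v$ at level $c$ and every $x\in K$, we have $v(x)\in\mathbb R^d$ and*
$$|\langle v(x),\nabla F(x)\rangle-a|\le C\operatorname{Lip}(v)\,|F(x)-c|.$$

*Proof.* Choose a ball $Q$ of radius $r_Q$, centered at $0$, containing $(x,0)$ and $(x,F(x)-c)$ for all $x\in K$ and $c\in[0,1]$. Let $H(q,c)=(c^2q,c)$. Apply the Fact to $Z=H(Q\times[0,1])$ with the following subsets: the origin, the axis $\{0\}\times(0,1]$, and the images under $H$ of
$$\{(x,0,c)\}\quad\text{and}\quad\{(x,F(x)-c,c)\}\qquad(x\in K,\ 0<c\le1).$$
Call the last coordinate the height. Choose $c_1<1/4$ so that the origin is the only point of $Z^0$ of height at most $4c_1$. Set $X_c^k=\{q:H(q,c)\in Z^{k+1}\}$. For $c>0$, the map $H$ is a diffeomorphism with $dH(v,a)=(c^2v+2caq,a)$.

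(a) The point $(0,c)$ is at distance $c$ from $Z^0$. The Fact gives a field $V$ with $V(0,c)=(0,1)$ and $\operatorname{Lip}(V)\le C/c$. After decreasing $c_1$, we have $\|V-(0,1)\|\le1/2$ within distance $6r_Qc^2$ of $(0,c)$.

On the slice of height $c$, let $\tilde V$ be $V$ divided by its last component. It is bounded and $C/c$-Lipschitz. Its pullback by $H$ is the required $1$-field. Every $a$-field vanishes at $0$ because the axis is a union of strata.

(b) For $k=0$, part (a) forces $w=0$, so let $k\ge1$. Put $\delta=\operatorname{dist}(H(q,c),Z^k)$. Since $Z^k$ contains the axis, $\delta\le r_Qc^2$. Move a nearest point of $Z^k$ along $\pm V$ to height $c$. It travels at most $4\delta$ and stays in $Z^k$. Hence $c^2\operatorname{dist}(q,X_c^{k-1})\le5\delta$.

The Fact now gives a field $W$ that equals $(c^2w,0)$ at $H(q,c)$ and has Lipschitz constant $\kappa\le C\|w\|/\operatorname{dist}(q,X_c^{k-1})$. Its last component $W_{\rm last}$ is at most $2\kappa r_Qc^2$ in absolute value on the slice. Thus $W-W_{\rm last}\tilde V$ is $C\kappa$-Lipschitz there and has last component zero. Its pullback is $e$.

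(c) Tangency to the last two subsets gives $v(x)\in\mathbb R^d$ and
$$\big\langle v(x,F(x)-c),\,(\nabla F(x),-1)\big\rangle=a .$$
Now use $\|v(x,F(x)-c)-v(x)\|\le\operatorname{Lip}(v)|F(x)-c|$. ∎

We decrease $c_1$ further so that $F>c_1$ wherever $R/2\le\operatorname{dist}(x,\mathcal M)\le R$.

For $(q,c)\in S^k$, let $T_k(q,c)$ be the space of $w$ with $(w,0)$ tangent to $S^k$. Let $\mathbf n_k(q,c)$ be the shortest $v$ with $(v,1)$ tangent to $S^k$. It is the component of any $1$-field orthogonal to $T_k(q,c)$. Set $\mathbf n_k(q,c)=0$ for $q\in X_c^{k-1}$. The map $\mathbf n_k$ is definable, and along every $C^1$ curve in $S^k$,
$$\langle\mathbf n_k,q'\rangle=c'\,\|\mathbf n_k\|^2.\tag{5}$$
So a large $\|\mathbf n_k\|$ means that the level changes slowly along $S^k$.

For $x\in K$ with level in $(0,c_1)$, put $d_k(x)=\operatorname{dist}(x,X^k_{F(x)})$. Call $x$ **$(k,E)$-free** if some $1$-field $u$ at level $F(x)$ satisfies
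$$\operatorname{Lip}(u)\le1/E,\qquad\|u(x)\|\le d_{k-1}(x)/E .$$
Freeness persists when $E$ decreases. By Lemma 2(a), every such $x$ is $(0,F(x)/C)$-free. By Lemma 2(c), $\|u(x)\|\ge1/G$, so no point is $(N+1,E)$-free.

**Lemma 3.** *Let $k\le N$, and let $x$ be $(k,E)$-free with level $c$. There is a $1$-field $u_x$ at level $c$ with $\operatorname{Lip}(u_x)\le C/E$ such that $v_x:=u_x(x)$ satisfies*
$$\|v_x-\mathbf n_k(q,c)\|\le C\|x-q\|/E\qquad\text{for all }q\in X_c^k .\tag{6}$$

*Proof.* Let $u$ witness freeness. For $k=0$ take $u_x=u$. For $k\ge1$, let $\ell=d_{k-1}(x)>0$ and let $q_0\in X_c^k$ be nearest to $x$.

If $\|x-q_0\|\ge\ell/2$, take $u_x=u$. Otherwise $\|u(q_0)\|\le2\ell/E$ and $\operatorname{dist}(q_0,X^{k-1}_c)\ge\ell/2$. By Lemma 2(b), we can subtract a $C/E$-Lipschitz $0$-field from $u$ so that $u_x(q_0)=\mathbf n_k(q_0,c)$. In both cases $\|v_x\|\le C\ell/E$.

If $\|x-q\|\ge\ell/2$, then $\|\mathbf n_k(q,c)\|\le\|u(q)\|\le3\|x-q\|/E$, and (6) follows.

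Suppose $\|x-q\|<\ell/2$. Extend a unit vector $w\in T_k(q,c)$ to a $C/\ell$-Lipschitz $0$-field $e$. Since $e(q_0)\perp u_x(q_0)$,
$$|\langle w,u_x(q_0)\rangle|\le\|e(q)-e(q_0)\|\cdot2\ell/E\le C\|q-q_0\|/E .$$
As $\|q-q_0\|\le2\|x-q\|$, the component of $u_x(q)$ in $T_k(q,c)$ has norm at most $C\|x-q\|/E$. Its orthogonal component is $\mathbf n_k(q,c)$, so (6) holds. ∎

We record two consequences, for small $\varepsilon$ and $E\ge\varepsilon^4$. Since $u_x(0)=0$,
$$1/G\le\|v_x\|\le\varepsilon^{-5}.\tag{7}$$
Also, for $E'\le E/P$,
$$x\text{ is not }(k+1,E')\text{-free}\quad\Longrightarrow\quad d_k(x)<E'\|v_x\| .\tag{8}$$

## Appendix D. Pathwise estimates

We take $\varepsilon$ small. In particular, $P$ exceeds any fixed power of $C\Lambda$, and we use this without comment.

A **trajectory** is a solution of (1) that lies in $\mathcal D=\{x\in\mathcal U:F(x)<c_1\}$, has at most $\varepsilon^{-3}$ steps, has step sizes at least $\varepsilon^4$, and satisfies
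$$\Big\|\sum_{i\le m<j}\eta_m\xi_m\Big\|^2\le P\sum_{i\le m<j}\eta_m^2\qquad\text{for all }i<j.\tag{9}$$
Segments of trajectories are trajectories. Write $t_{ij}=\sum_{i\le m<j}\eta_m$. A trajectory has **temperature $h$** if $P\eta_m\le h$ for all its steps.

In that case the noise sum in (9) has norm at most $\sqrt{ht_{ij}}$. One step moves $x$ by at most $(G+\sqrt P)\eta_m\le h/G$, so it changes $F$ by at most $h$. From $\|x_j-x_i\|\le Gt_{ij}+\sqrt{ht_{ij}}$ we also get
$$\|x_j-x_i\|^2/t_{ij}\le\max\{2G\|x_j-x_i\|,\ 4h\}.\tag{10}$$

In Lemmas 4–6, the trajectory has temperature $h\le E$, and all its levels are within $E$ of some $c\in(0,c_1)$.

**Lemma 4.** *Suppose $\Gamma\ge E$ and $\|x_j-x_i\|^2\le\Gamma t_{ij}$ for all $i<j$. Then every $\kappa$-Lipschitz $a$-field $v$ at level $c$ satisfies*
$$|\langle v(x_i),x_j-x_i\rangle+at_{ij}|\le\|v(x_i)\|\sqrt{ht_{ij}}+C\Lambda\kappa\Gamma t_{ij}.$$

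*Proof.* The sum $g_{ij}=\sum_{i\le m<j}\eta_m\nabla F(x_m)$ has norm at most $2\sqrt{\Gamma t_{ij}}$. Let
$$I_{ij}=\sum_{i\le m<j}\eta_m\langle v(x_m)-v(x_i),\nabla F(x_m)\rangle .$$
For $i<m<j$,
$$|I_{ij}-I_{im}-I_{mj}|=|\langle v(x_m)-v(x_i),g_{mj}\rangle|\le\kappa\Gamma t_{ij}.$$
Since $I_{i,i+1}=0$, repeated bisection of the index range gives $|I_{ij}|\le C\Lambda\kappa\Gamma t_{ij}$.

By Lemma 2(c), $I_{ij}+\langle v(x_i),g_{ij}\rangle$ is within $C\kappa Et_{ij}$ of $at_{ij}$. Finally, $\|g_{ij}+x_j-x_i\|\le\sqrt{ht_{ij}}$. ∎

**Lemma 5 (Speed limit).** *For all $i<j$, $\ \|x_j-x_i\|^2\le\sqrt P\,E\,t_{ij}$.*

*Proof.* We prove the following by downward induction on $k$.

> $(\mathrm S_k)$ Every segment $x_i,\dots,x_j$ of diameter at most $\operatorname{dist}(x_i,X_c^{k-1})/2$ satisfies $\|x_j-x_i\|^2\le\Gamma_kt_{ij}$.

Here $\Gamma_{N+1}=E$ and $\Gamma_k=C\Lambda^2\Gamma_{k+1}$. The statement $(\mathrm S_{N+1})$ is trivial, and $(\mathrm S_0)$ implies the lemma.

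Assume $(\mathrm S_{k+1})$. Choose a small constant $\theta$, then large constants $C_1$ and $C_2$, and put $A=C_1\Lambda$. Call a segment *short* if its diameter is at most $1/A$ times the distance from its first point to $X_c^{k-1}$.

Within a short segment, choose $i<j$ to maximize $\Gamma=\rho^2/t_{ij}$, where $\rho=\|x_j-x_i\|$. By maximality, all of $x_i,\dots,x_j$ lie within $\rho$ of $x_i$. We claim that $\Gamma\le C_2\Gamma_{k+1}$. Suppose not. Then $h\le\theta\rho/16$ by (10), and there are two cases.

*Case 1: some $x_m$ with $i\le m\le j$ has distance at least $\theta\rho$ from $X_c^k$.* One of $x_i,x_j$ is at distance at least $\rho/2$ from $x_m$. Follow the trajectory from $x_m$ toward that endpoint until the distance from $x_m$ first reaches $\theta\rho/16$. This piece lies within $\theta\rho/8$ of $x_m$, so $(\mathrm S_{k+1})$ applies to it. We obtain $\Gamma\le(16/\theta)^2\Gamma_{k+1}$, a contradiction.

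*Case 2: all these iterates are within $\theta\rho$ of $X_c^k$.* Let $\omega=(x_j-x_i)/\rho$ and $Y=\{q\in X_c^k:\|q-x_i\|\le2\rho\}$. The set $Y$ is at distance at least $(A-3)\rho$ from $X_c^{k-1}$. The values $\langle\omega,q\rangle$ for $q\in Y$ come within $2\theta\rho$ of every point of an interval of length $\rho$.

For small $\theta$, Lemma 1 therefore gives $q\in Y$ and a unit vector $w\in T_k(q,c)$ with $\langle w,\omega\rangle\ge\theta$. Extend $w$ to a $0$-field with Lipschitz constant $\kappa\le C/(A\rho)$. Lemma 4 gives
$$\theta\rho-2\kappa\rho^2\le(1+2\kappa\rho)\sqrt{ht_{ij}}+C\Lambda\kappa\rho^2 .$$
For large $C_1$, this yields $\theta\rho\le4\sqrt{ht_{ij}}$. Hence $\Gamma\le16h/\theta^2$, again a contradiction. The claim follows.

Now take any segment as in $(\mathrm S_k)$, and put $\rho=\|x_j-x_i\|$. If $\rho\le2Ah$, use (10). Otherwise stop at the first iterate at distance at least $\rho/(2A)$ from $x_i$. The resulting piece has diameter at most $2\rho/A$, so it is short. Thus $\rho^2\le4A^2C_2\Gamma_{k+1}t_{ij}$. ∎

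**Lemma 6.** *Let $u$ be a $\kappa$-Lipschitz $1$-field at level $c$, where $\kappa\le1/(PE)$. Let $v$ be its value at any one iterate. Then for all $i<j$,*
$$t_{ij}\le PE\|v\|^2,\qquad\|x_j-x_i\|\le PE\|v\|,\qquad\langle v,x_j-x_i\rangle\le(2h+\kappa P^2E^2)\|v\|^2 .$$

*Proof.* Put $\Gamma=\sqrt PE$ and $u_i=u(x_i)$. Lemmas 4 and 5 give
$$\langle u_i,x_j-x_i\rangle\le-t_{ij}/2+\|u_i\|\sqrt{ht_{ij}}\le h\|u_i\|^2/2.\tag{11}$$
The left side is at least $-\|u_i\|\sqrt{\Gamma t_{ij}}$. Hence $t_{ij}\le16\Gamma\|u_i\|^2$ and $\|x_j-x_i\|\le4\Gamma\|u_i\|$.

Applying this to the first index shows that $u$ deviates from its first value by a relative amount at most $4\kappa\Gamma\le1/4$. So $\|u_i\|\le2\|v\|$ for all $i$, which gives the first two bounds. The third follows from (11) and $\|u_i-v\|\le\kappa PE\|v\|$. ∎

**Lemma 7 (No climbing).** *On a trajectory of temperature $h$, $\ F(x_j)\le F(x_i)+P^\beta h$ for all $i<j$.*

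*Proof.* A *crossing* of a closed interval $J$ is a segment with all levels in $J$ that starts within $h$ of $\min J$ and ends within $h$ of $\max J$. Its *height* is $|J|$.

Let $|J|\ge3h$. Any segment that starts at level at most $\min J+h$ and ends at level at least $\max J-h$ contains a crossing of $J$. To find it, end at the first iterate of level at least $\max J-h$, and start at the last earlier iterate of level at most $\min J+h$. For disjoint intervals, these crossings occur in increasing order.

Suppose $F(x_j)-F(x_i)=\Delta>P^\beta h$. The upper half of this climb contains a crossing of height $\Delta/P$, all of whose iterates are $(0,\Delta/P)$-free. Since no point is $(N+1,\cdot)$-free, $N+1$ applications of the following claim give a contradiction.

> *Claim.* Let $E'=P^{-3N-8}E\ge Ph$. A crossing of height $E$ made of $(k,E)$-free iterates contains a crossing of height $E'$ made of $(k+1,E')$-free iterates.

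Take $u_x$ and $v_x$ from Lemma 3. Call an iterate *attached* if $d_k(x)<E'\|v_x\|$. If the claim fails, then by (8) every subcrossing of height $E'$ contains an attached iterate. Put
$$\delta=P^{-3},\qquad E_1=P^{-6}E,\qquad E_2=\delta^NE_1/P=PE' .$$

*Step 1: making $v_x$ nearly constant.* Pass to a crossing of an interval $I$ of length $E_1$. Let $p$ be an iterate of this crossing that minimizes $\|v_p\|$. By Lemma 6, each of its iterates $x$ satisfies $\|x-p\|\le PE_1\|v_p\|\le PE_1\|v_x\|$.

Choose a point $q(c)\in X_c^k$ nearest to $p$, definably in $(p,c)$. Put $\mathbf n(c)=\mathbf n_k(q(c),c)$. For an attached $x$ of level $c$,
$$\|q(c)-x\|\le2\|x-p\|+d_k(x)\le3PE_1\|v_x\| .$$
So (6) gives $\|\mathbf n(c)-v_x\|\le\delta\|v_x\|$.

By (7), these values of $\mathbf n(c)$ lie in an annulus that is covered by $C\Lambda\delta^{-N}$ balls of the form $B(w,\delta\|w\|)$. By uniform finiteness, the preimage of each ball under $\mathbf n$ is a union of at most $C$ intervals. Hence $I$ has a closed subinterval $J$ of length $E_2$ that each preimage either contains or misses.

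Pass to a crossing of $J$. Fix an attached iterate $y$ in it, and put $v=v_y$. All of $\mathbf n(J)$ lies in one ball. Therefore $\|v_x-v\|\le5\delta\|v\|$ for every attached $x$ in this crossing.

*Step 2: a linear form with few values.* Define $\psi(q,c)=c-\langle v,q\rangle/\|v\|^2$ and
$$Y=\{(q,c):c\in J,\ q\in X_c^k,\ \|q-y\|\le2PE_2\|v\|,\ \|\mathbf n_k(q,c)-v\|\le6\delta\|v\|\}.$$
Since $\mathbf n_k\ne0$ on $Y$, we have $Y\subset S^k$. By (5), curves in $Y$ satisfy
$$|\psi(q',c')|=\Big|\Big\langle\frac{\mathbf n_k}{\|\mathbf n_k\|^2}-\frac v{\|v\|^2},\,q'\Big\rangle\Big|\le\frac{7\delta}{\|v\|}\|q'\| .$$
By Lemma 1, $\psi(Y)$ is a union of at most $C_0$ intervals of length at most $28N\delta PE_2\le E'$, for a constant $C_0$.

For an attached $x$, let $q_x\in X^k_{F(x)}$ be nearest to $x$. Then $\|q_x-x\|\le2E'\|v\|$. Lemma 6 and (6) show that $(q_x,F(x))\in Y$.

*Step 3: contradiction.* Since $|J|=PE'$, we can choose $C_0+1$ attached iterates, in time order, whose levels increase by at least $10E'$ each time. If $x$ precedes $x'$ among them, Lemma 6 applied to $u_y$ gives
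$$\langle v,x'-x\rangle/\|v\|^2\le2h+P^3E_2^2/E\le E' .$$
Hence
$$\psi(q_{x'},F(x'))-\psi(q_x,F(x))\ge10E'-E'-4E'>E' .$$
These $C_0+1$ values cannot lie in $C_0$ intervals of length at most $E'$. ∎

## Appendix E. Proof of Theorem 3.2

**Size of the schedule.** The schedules $\mathsf A_k(E)$ and $\mathsf B_k(E)$ have temperature $P^{-\beta}E$. Every scale $E$ used by Algorithm 1 is at least $\varepsilon^3P^{-6}$, so all step sizes are at least $\varepsilon^4$. Only these scales are considered below.

Induction on $k$ and on the scale gives
$$\operatorname{duration}\mathsf B_k(E)\le P^2\mu_{k+1}^2E,\qquad\operatorname{duration}\mathsf A_k(E)\le\mu_k^2E,\tag{12}$$
because $\Lambda^2(P+5)\le P^2$ and $P^2+P^{10}\le P^{12}$.

The recursion of $\mathsf B_k$ on itself has depth $D\le1+3\Lambda/\log P$. Since $(\log P)^2\ge\Lambda\log\Lambda$, we have $\Lambda^{2D}\le P^7$. Thus the maximal length $L_k$ of $\mathsf A_k(E)$ satisfies $L_{N+1}=0$ and
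$$L_k\le P^7\big(P^{\beta+3}\mu^2+10P^6L_{k+1}\big)+P^{\beta+11}\mu_{k+1}^2 .$$
Algorithm 1 makes at most $P^6\Lambda+1$ calls to $\mathsf A_0$. Hence $n\le P^{O_d(1)}\varepsilon^{-2/\alpha}$, which is the stated bound. In particular $n\le\varepsilon^{-3}$ for small $\varepsilon$.

**Progress of one call.** A trajectory *loses $E$* if its last level is at least $E$ below its first. It *stalls at scale $E$* if all its levels are within $2E$ of the first. By Lemma 7,
$$\text{a trajectory of temperature }P^{-\beta}E\text{ that does not stall at scale }E\text{ loses }E.\tag{13}$$

**Lemma 8.** *Let $0\le k\le N+1$. Suppose a trajectory follows $\mathsf A_k(E)$, and all its iterates have level at least $\varepsilon/2$ and are $(k,P^4E)$-free. Then it does not stall at scale $E$.*

*Proof.* The statement is vacuous for $k=N+1$. Assume it for $k+1$. Apply Lemma 3, with $P^4E$ in place of $E$, to each iterate. Put $M=P^4\mu_{k+1}$, and call an iterate *slow* if $\|v_x\|>M$.

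> *Claim.* Let $\delta\le E$. A segment that follows $\mathsf B_k(\delta)$ and consists of slow iterates does not stall at scale $\delta$.

We use induction along the recursion defining $\mathsf B_k$. Suppose the segment stalls. Let $p$ be its first iterate and $t$ its duration. By Lemma 5 and (12), all its iterates satisfy
$$\|x-p\|\le\sqrt{P\delta t}\le M\delta/P^2.\tag{14}$$

*Base case: $\delta\le\varepsilon^3$.* Here $t=P^2\mu^2\delta$. The $\alpha$-PŁ inequality gives
$$\|\nabla F(p)\|\ge(\varepsilon/(2\tau))^{1/\alpha}\ge1/\mu .$$
By the first bound in (14), the gradient stays within $CP^{3/2}\mu\delta\le1/(2\mu)$ of $\nabla F(p)$. Summing (1) gives $t/(2\mu)\le2\sqrt{P\delta t}$. So $t\le16P\mu^2\delta$, a contradiction.

*Inductive step: $\delta>\varepsilon^3$.* Put $\delta'=\delta/P^6$. We first locate the levels of the iterates $x$ that are not $(k+1,P^4\delta')$-free.

By (7), we have $\nu\le\|v_x\|\le2\nu$ for one of at most $C\Lambda$ numbers $\nu=2^iM$ with $i\ge0$. By (8), the nearest point $q\in X^k_{F(x)}$ satisfies $\|q-x\|\le2\nu\delta/P^2$. By (6) and (14), the pair $(q,F(x))$ then belongs to
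$$Y_\nu=\{(q,c)\in S^k:\ \|q-p\|\le3\nu\delta/P^2,\ \|\mathbf n_k(q,c)\|\ge\nu/2\}.$$
By (5), curves in $Y_\nu$ satisfy $|c'|\le2\|q'\|/\nu$. Lemma 1 with $\psi=c$ shows that the levels in question lie in at most $C\Lambda$ intervals of length at most $12N\delta/P^2$. Enlarge each by $2\delta'$ on both sides, and call the resulting intervals *bad*. Each has length less than $\delta/(2P)$.

The schedule $\mathsf B_k(\delta)$ has $\Lambda^2$ rounds. Within one round, the $5P^6$ runs of $\mathsf A_{k+1}(\delta')$ cannot all lose $\delta'$, because the segment stalls at scale $\delta$. By (13), one of them stalls at scale $\delta'$. By the lemma for $k+1$, that run contains an iterate that is not $(k+1,P^4\delta')$-free. So it starts in a bad interval. Let $b_j$ be the starting level of such a run in round $j$.

Between the times of $b_j$ and $b_{j+1}$ there is one run of $\mathsf B_k(\delta/P)$. It loses $\delta/P$, by the inductive hypothesis and (13). The stretches before and after it consist of runs of $\mathsf A_{k+1}(\delta')$, so each stretch climbs by at most $\delta'$, by Lemma 7. Hence
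$$b_{j+1}\le b_j-\delta/P+2\delta'\le b_j-\delta/(2P).$$
The $\Lambda^2$ levels $b_j$ thus lie in distinct bad intervals. There are only $C\Lambda$ of these, so the claim is proved.

Now suppose the whole trajectory stalls at scale $E$. Then so does its initial part $\mathsf B_k(E)$. By the claim, some iterate $x$ has $\|v_x\|\le M$. All levels are within $4E$ of $F(x)$, and $\operatorname{Lip}(u_x)\le1/(4PE)$. Lemma 6 bounds the total duration by $4PM^2E$. But the final block $\Pi(E,M)$ alone has duration $P^2M^2E$, a contradiction. ∎

**Conclusion.** Put $s=c_1/2$. The step sizes are deterministic, so each coordinate of $\sum_{i\le m<j}\eta_m\xi_m$ is sub-Gaussian with variance proxy $\sigma^2\sum_{i\le m<j}\eta_m^2$. By a union bound, (9) fails with probability at most
$$2dn^2e^{-P/(2d\sigma^2)}\le\varepsilon .$$
Assume from now on that (9) holds.

The whole schedule has temperature $h=P^{-\beta-6}$. If $x_0,\dots,x_i\in\mathcal D$, then $F(x_i)\le s+P^{-6}$ by Lemma 7, and $\operatorname{dist}(x_i,\mathcal M)<R/2$ by the choice of $c_1$. The next step changes $x$ and $F$ by at most $h$, so $x_{i+1}\in\mathcal D$. By induction, the whole run is a trajectory and stays in $\mathcal U$.

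Let $E_j=P^{-6}\lambda_j$. We show by induction that the level is at most $\lambda_j$ after $j$ calls to $\mathsf A_0$. This holds for $j=0$. Suppose the call $\mathsf A_0(E_j)$ starts at level $c\le\lambda_j$.

- If $c\le\lambda_j-2E_j$, it ends at level at most $\lambda_j-E_j=\lambda_{j+1}$, by Lemma 7.
- If $c>\lambda_j-2E_j$, suppose it stalls at scale $E_j$. Then all its iterates have level at least $\lambda_j/2\ge\varepsilon/2$, and so are $(0,P^4E_j)$-free. This contradicts Lemma 8. By (13) the call loses $E_j$, so it again ends at level at most $\lambda_{j+1}$.

The algorithm stops when $\lambda_j\le\varepsilon$. Therefore $F(x_n)\le\varepsilon$. ∎
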